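# AN ELEMENTARY PROOF OF QUADRATIC CONVERGENCE FOR AN AFFINE-SCALING INTERIOR-POINT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Klug [*Computational Optimization and Applications*, 35 (2006), pp. 177–197] proved that their affine-scaling Newton method for bound constrained minimization converges locally quadratically without strict complementarity. Their theorem assumes a locally Lipschitz Hessian, the strong second order sufficiency condition, and a rule that identifies the degenerate indices. We give a short, self-contained proof under the same assumptions. Dividing each row of the Newton system by one of its two coefficients turns it into a perturbed Newton system for a smooth equation with a nonsingular Jacobian. A family of such equations also gives the error bound that justifies the identification rules of Kanzow and Klug. Taylor's formula and linear algebra thus replace the theories of semismoothness and strong regularity.

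**Key Words.** Bound constraints, affine scaling, Newton's method, degenerate solution, error bound, quadratic convergence.

## 1 Introduction

This note concerns the problem

$$\text{minimize } f(x) \quad\text{subject to}\quad x\in\mathcal B:=\{x\in\mathbb R^n : l_i\le x_i\le u_i \ \ \forall i\in I\}, \tag{P}$$

where $I:=\{1,\dots,n\}$ and the bounds $l_i<u_i$ are finite. The function $f$ is assumed to have a locally Lipschitz continuous Hessian on an open set containing $\mathcal B$.

Affine-scaling Newton methods for (P) go back to Coleman and Li [3, 4]. They write the optimality conditions as

$$G(x):=D(x)\nabla f(x)=0,\qquad x\in\mathcal B, \tag{1}$$

with a diagonal matrix $D(x)$, and they converge quadratically under assumptions that include strict complementarity. Heinkenschloss, Ulbrich, and Ulbrich [10] removed this assumption by changing $D(x)$ and projecting the step. Kanzow and Klug [12] then proposed a locally Lipschitz scaling, based on the identification technique of Facchinei, Fischer, and Kanzow [6]; see also Klug's thesis [13]. A recent affine-scaling method with a different kind of step is studied in [15].

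The main result of Kanzow and Klug, [12, Theorem 5.2], is local quadratic convergence under the strong second order sufficiency condition, provided that the degenerate indices are identified. Their proof is the simplest we know of, but it rests on two substantial theories. The Newton step is analysed with Clarke's calculus [2], the strong semismoothness of composite functions [9], and results on semismooth Newton methods from [16] and [8, Theorem 7.4.3]. The identification rules are justified by passing from Robinson's strong regularity [17] to semistability, and from there to an error bound [8, Proposition 6.2.4].

Here we prove the theorem, together with the identification property, without either theory. Consider the smooth equations that fix some variables at their optimal values and set the remaining partial derivatives to zero. A two-line argument shows that their Jacobians at the solution are nonsingular. Near the solution, the natural residual of (P) always coincides with one of these mappings, which gives the error bound. The function $G$ coincides with one of them up to a row scaling, which gives the convergence theorem.

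Several ingredients are borrowed. Such reduced equations underlie active-set Newton methods [1, 5, 7]. Treating a piecewise smooth mapping through its pieces is classical [14], and the corresponding regularity conditions for the natural residual are compared in [11]. Lemma 3.2 is the argument of [6]. A second scaling of the Newton matrix was already used in [10], for a different $D(x)$, to obtain uniform nonsingularity. The contribution of this note is the exact reduction in Theorem 5.1 and the short proof that results from it.

Section 2 introduces the smooth equations, and Section 3 applies them to the identification of degenerate indices. Section 4 recalls the method, Section 5 proves its convergence, and Section 6 contains some remarks.

Notation: We write $g:=\nabla f$ and $H:=\nabla^2 f$. The $i$th column of $H$ is $H_i$, and $e_i$ is the $i$th unit vector. Norms are Euclidean, $P_{\mathcal B}$ is the projection onto $\mathcal B$, and $m_i(x):=\min\{x_i-l_i,\,u_i-x_i\}$. The solution under consideration is $x^*$, and we always put

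$$h:=x-x^*.$$

An $O$-estimate holds for all $x$ sufficiently close to $x^*$, with a constant independent of $x$ and of any choices made in the algorithm.

## 2 A Family of Smooth Equations

This section contains the only use of the second order condition. Throughout the paper, $x^*\in\mathcal B$ is a stationary point of (P), that is,

$$g_i(x^*)\ \begin{cases} =0 & \text{if } l_i<x_i^*<u_i,\\ \ge 0 & \text{if } x_i^*=l_i,\\ \le 0 & \text{if } x_i^*=u_i.\end{cases} \tag{2}$$

An index $i$ is *active* if $x_i^*\in\{l_i,u_i\}$, and *inactive* otherwise. The active indices split into

$$J:=\{i : g_i(x^*)\ne0\}\qquad\text{and}\qquad I_{00}:=\{i \text{ active} : g_i(x^*)=0\}.$$

The members of $I_{00}$ are called *degenerate*. Strict complementarity, which we do not assume, means that $I_{00}=\emptyset$.

**Definition 2.1** The point $x^*$ satisfies the *strong second order sufficiency condition* (SSOSC) if $z^TH(x^*)z>0$ for every $z\neq0$ with $z_i=0$ for all $i\in J$.

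For each index set $K$ with $J\subseteq K\subseteq I$, define a mapping $F^K$ and its Jacobian $A^K$ at $x^*$ by

$$F_i^K(x):=\begin{cases} x_i-x_i^* & \text{if } i\in K,\\ g_i(x) & \text{if } i\notin K,\end{cases}\qquad\quad \text{row } i \text{ of } A^K:=\begin{cases} e_i^T & \text{if } i\in K,\\ H_i(x^*)^T & \text{if } i\notin K.\end{cases}$$

**Lemma 2.2** *Let $x^*$ satisfy (2) and SSOSC, and let $J\subseteq K\subseteq I$. Then $A^K$ is nonsingular, and*

$$F^K(x)=A^Kh+O(\|h\|^2). \tag{3}$$

**Proof.** If $A^Kz=0$, then $z_i=0$ for $i\in K$ and $[H(x^*)z]_i=0$ for $i\notin K$. Hence $z$ vanishes on $J$ and $z^TH(x^*)z=0$, so $z=0$ by SSOSC. Since $F^K(x^*)=0$ and $H$ is locally Lipschitz, (3) is Taylor's formula. □

There are finitely many sets $K$. We may therefore take the constant in (3), and a bound $c\geq\|(A^K)^{-1}\|$, to be independent of $K$.

## 3 Identification of Degenerate Indices

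The method needs a computable estimate of $I_{00}$. We recall the estimate used in [12] and prove that it is exact near $x^*$.

**Definition 3.1** A function $\rho\ge0$ is an *identification function* at $x^*$ if $\rho(x^*)=0$ and if $\rho(x)\to0$ and $\rho(x)/\|h\|\to\infty$ as $x\to x^*$, $x\ne x^*$. A mapping $\lambda$ with values in $\mathbb R^n$ is a *multiplier function* at $x^*$ if it is Lipschitz near $x^*$ and $\lambda_i(x^*)=|g_i(x^*)|$ for every active $i$.

The number $|g_i(x^*)|$ is the Lagrange multiplier of the active bound, and $\lambda_i(x):=|g_i(x)|$ is one admissible choice. The estimate of [12] can be written as

$$A_{00}(x):=\{i\in I : \psi_i(x)\le\rho(x)\},\qquad \psi_i(x):=\max\{m_i(x),\lambda_i(x)\}. \tag{4}$$

**Lemma 3.2** *Let $x^*$ satisfy (2), and let $\rho$ and $\lambda$ be as in Definition 3.1. Then*

$$A_{00}(x)=I_{00}\quad\text{for all } x \text{ near } x^*. \tag{5}$$

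**Proof.** If $i\in I_{00}$, then $\psi_i(x^*)=0$, so $\psi_i(x)=O(\|h\|)$ and hence $\psi_i(x)\le\rho(x)$ near $x^*$. Otherwise $\psi_i(x^*)>0=\rho(x^*)$, and this strict inequality persists near $x^*$. □

The two identification functions proposed in [12] are

$$\rho_1(x):=\sqrt{\|\phi(x)\|},\qquad \rho_2(x):=\sqrt{2\|\phi(x)\|},\qquad\text{where}\quad \phi(x):=x-P_{\mathcal B}\big(x-g(x)\big)$$

is the natural residual.

**Theorem 3.3** *Let $x^*$ satisfy (2) and SSOSC. Then $\|h\|\le2c\|\phi(x)\|$ near $x^*$, and $\rho_1,\rho_2$ are identification functions at $x^*$.*

**Proof.** The point $y(x):=P_{\mathcal B}(x-g(x))$ depends continuously on $x$, and $y(x^*)=x^*$ by (2). So, for $x$ near $x^*$, the component $y_i(x)$ can equal a bound only if that bound is $x_i^*$. Fix such an $x$ and put $K:=\{i : y_i(x)=x_i^*\}$.

For $i\in J$, the number $x_i-g_i(x)$ lies outside $[l_i,u_i]$ at $x^*$, and hence near $x^*$. Thus $y_i(x)$ is a bound, which shows that $J\subseteq K$. For $i\in K$ we have $\phi_i(x)=h_i$. For $i\notin K$, the component $y_i(x)$ is not a bound, so $y_i(x)=x_i-g_i(x)$ and $\phi_i(x)=g_i(x)$. Therefore $\phi(x)=F^K(x)$, and Lemma 2.2 gives

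$$\|h\|\le c\|A^Kh\|\le c\|\phi(x)\|+O(\|h\|^2).$$

Near $x^*$ the last term is at most $\|h\|/2$, which proves the error bound. It follows that $\rho_1(x)/\|h\|\ge(2c\|h\|)^{-1/2}\to\infty$. Finally, $\rho_1$ is continuous, $\rho_1(x^*)=0$, and $\rho_2=\sqrt2\,\rho_1$. □

## 4 The Affine-Scaling Method

We now state the method of [12] and compute its coefficients near $x^*$. Fix $\gamma>0$ and let

$$d_i^{MIN}(x):=\min\big\{x_i-l_i+\gamma\max\{0,-g_i(x)\},\ \ u_i-x_i+\gamma\max\{0,g_i(x)\}\big\}. \tag{6}$$

The diagonal matrices $D(x)$ and $S(x)$ have the entries

$$\big(d_i(x),\,s_i(x)\big):=\begin{cases}(1,\,0) & \text{if } i\in A_{00}(x),\\ \big(d_i^{MIN}(x),\ \delta_i\,g_i(x)\big) & \text{if } i\notin A_{00}(x).\end{cases} \tag{7}$$

Here $\delta_i$ is any generalized partial derivative of $d_i^{MIN}$ with respect to $x_i$ at $x$, that is, a convex combination of limits of ordinary partial derivatives at points tending to $x$. Thus $|\delta_i|$ is bounded by a local Lipschitz constant of $d_i^{MIN}$, and $\delta_i$ is the ordinary partial derivative if $d_i^{MIN}$ is affine around $x$. We need nothing else about $\delta_i$.

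With $G$ from (1) and

$$M(x):=D(x)H(x)+S(x),$$

the method reads as follows. We omit the termination test in order to study the infinite sequence.

**Algorithm 4.1** (Kanzow and Klug [12, Algorithm 4.3])

(S.0) Take $x^0\in\operatorname{int}(\mathcal B)$ and $\sigma\in(0,1)$, and put $k:=0$.

(S.1) Solve $M(x^k)p^k=-G(x^k)$.

(S.2) Put $y^k:=P_{\mathcal B}(x^k+p^k)$ and $\sigma_k:=\max\{\sigma,\,1-\|y^k-x^k\|\}$.

(S.3) Put $x^{k+1}:=x^k+\sigma_k(y^k-x^k)$, increase $k$ by one, and return to (S.1).

In each step either $y^k=x^k$ or $0<\sigma_k<1$. Hence the iterates stay in $\operatorname{int}(\mathcal B)$.

**Lemma 4.2** *Suppose that (2) and (5) hold. Then, for $x$ near $x^*$:*

(a) *If $i\in J$, then $d_i(x)=\delta_ih_i$ and $s_i(x)=\delta_ig_i(x)$ with $\delta_i=\pm1$.*

(b) *If $i\notin J$, then $d_i(x)$ is bounded below by a positive constant, and $s_i(x)=O(\|h\|)$.*

**Proof.** (a) By (5), the second case of (7) applies. Suppose that $x_i^*=l_i$. Then $g_i>0$ near $x^*$, so the first term in (6) equals $h_i$, while the second stays away from zero. Thus $d_i^{MIN}(x)=h_i$ on a neighbourhood of $x^*$, and $\delta_i=1$. Symmetrically, $x_i^*=u_i$ gives $d_i^{MIN}(x)=-h_i$ and $\delta_i=-1$.

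(b) A degenerate index has $d_i(x)=1$ and $s_i(x)=0$. An inactive index has $d_i(x)\ge m_i(x)$ with $m_i(x^*)>0$. Moreover, $s_i(x)=\delta_ig_i(x)=O(\|h\|)$ because $g_i(x^*)=0$ and $\delta_i$ is bounded. □

## 5 Local Convergence Analysis

Write $F:=F^J$ and $A:=A^J$. We first show that (S.1) is a perturbed Newton system for the smooth equation $F(x)=0$. The perturbation affects the matrix only.

**Theorem 5.1** *Suppose that (2) and (5) hold. Then, for $x$ near $x^*$, there is a nonsingular diagonal matrix $R(x)$ such that*

$$R(x)^{-1}G(x)=F(x)\qquad\text{and}\qquad R(x)^{-1}M(x)=A+O(\|h\|).$$

**Proof.** Omitting the argument $x$, the $i$th row of $M(x)p=-G(x)$ is

$$d_i\,H_i^Tp+s_i\,p_i=-d_i\,g_i.$$

Divide it by $r_i:=s_i$ if $i\in J$, and by $r_i:=d_i$ if $i\notin J$. By Lemma 4.2, these numbers are nonzero, and the rows become

$$\begin{aligned} p_i+\frac{h_i}{g_i}\,H_i^Tp&=-h_i &&(i\in J),\\ H_i^Tp+\frac{s_i}{d_i}\,p_i&=-g_i &&(i\notin J).\end{aligned}$$

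The right-hand side is $-F(x)$. The first quotient is $O(\|h\|)$ because $g_i(x^*)\neq0$, and the second is $O(\|h\|)$ by Lemma 4.2 (b). Since $H(x)=H(x^*)+O(\|h\|)$, the coefficient matrix is $A+O(\|h\|)$. Take $R(x):=\operatorname{diag}(r_1,\dots,r_n)$. □

The main result, [12, Theorem 5.2], now follows.

**Theorem 5.2** *Let $x^*\in\mathcal B$ satisfy (2) and SSOSC. Suppose that $A_{00}$ has the identification property (5). This holds whenever $A_{00}$ is given by (4) with a multiplier function and an identification function, in particular with $\rho=\rho_1$ or $\rho=\rho_2$.*

*Then there are $\varepsilon,C>0$ such that, for every $x^0\in\operatorname{int}(\mathcal B)$ with $\|x^0-x^*\|\le\varepsilon$, Algorithm 4.1 is well-defined, $x^k\to x^*$, and*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2\qquad\text{for all } k\ge0.$$

**Proof.** The assertion about (5) is Lemma 3.2 together with Theorem 3.3.

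Consider one iteration from a point $x=x^k\in\operatorname{int}(\mathcal B)$ near $x^*$, and write $p,y$ for $p^k,y^k$. By Theorem 5.1, step (S.1) is equivalent to

$$(A+E)\,p=-F(x)\qquad\text{with}\quad E=O(\|h\|).$$

The matrix $A$ is nonsingular by Lemma 2.2, so $A+E$ has a uniformly bounded inverse near $x^*$. Hence $p$ exists and is unique, and (3) yields

$$h+p=(A+E)^{-1}\big(Ah-F(x)+Eh\big)=O(\|h\|^2).$$

In particular, $p=O(\|h\|)$.

Next, $x^{k+1}=y-(1-\sigma_k)(y-x)$ with $0\le1-\sigma_k\le\|y-x\|$. The projection is nonexpansive and fixes both $x^*$ and $x$. Therefore

$$\|x^{k+1}-x^*\|\le\|y-x^*\|+\|y-x\|^2\le\|h+p\|+\|p\|^2\le C\|h\|^2$$

for some $C>0$.

Choose $\varepsilon\le1/(2C)$ so small that these estimates hold whenever $\|h\|\le\varepsilon$. Then each step stays in $\operatorname{int}(\mathcal B)$ and at least halves the distance to $x^*$. The theorem follows by induction. □

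## 6 Final Remarks

The proof never differentiates $G$, and this avoids a technical point. Suppose that $i\notin A_{00}(x)$, that $g_i(x)<0$, and that the first term in (6) is strictly the smaller one. If $A_{00}$ is constant around $x$, then

$$\frac{\partial G_i}{\partial x_j}(x)-M_{ij}(x)=-\gamma\,g_i(x)H_{ij}(x)\qquad(j\ne i).$$

So $M(x)$ need not belong to the generalized Jacobian of $G$, and an argument by semismoothness has to account for the difference. Theorem 5.1 deals with $M(x)$ directly. It also remains valid if $S(x)$ is replaced by the matrix with rows $g_i(x)\xi_i^T$, where $\xi_i$ is a full generalized gradient of $d_i$ at $x$. Indeed, the rows with $i\in J$ are then unchanged, and the others are still $O(\|h\|)$.

The bounds were taken to be finite, as in [12]. If one bound of a variable is infinite, drop the corresponding term from (6). If both are infinite, put $d_i:=1$ and $s_i:=0$. All proofs then apply as written.

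Finally, Theorem 5.1 uses the scaling only through Lemma 4.2. Hence Theorem 5.2 holds for any diagonal matrices $D(x)$ and $S(x)$ with properties (a) and (b) of that lemma, even if their entries for $i\notin J$ are discontinuous.
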